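# Admission without observation in an overloaded constant retrial queue with multiple vacations and $N$-policy: a sharp $(N^2\ln N)^{1/3}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the socially optimal joining probability in an unobservable Markovian constant retrial queue with multiple vacations and the $N$-policy can be improved on without observing the system. A planner admits or rejects each customer. It sees the arrival times, but never the server, the orbit or a departure. We assume that all rates are fixed, that the system is overloaded if everyone is admitted, and that $N\to\infty$. Every stable policy with renewal admissions, including constant joining probabilities and gated admission, has mean sojourn time of order at least $N$. We construct a periodic policy with mean sojourn time $(c+o(1))(N^2\ln N)^{1/3}$, and prove that no policy based on arrival times has a smaller constant $c$. The constant is given by an integral formula, which has a closed form when retrials are instantaneous. Finally, we obtain the optimal social welfare to first order when the reward-to-cost ratio is on the same scale.

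## 1 Introduction

The economic analysis of queues usually distinguishes two levels of information. In the observable case, which goes back to Naor [14], the social planner chooses a threshold. In the unobservable case, introduced by Edelson and Hildebrand [5], the planner chooses one joining probability. Guo and Hassin [7] compared the two cases under the $N$-policy, where the server stops when the system empties and restarts only after $N$ customers have accumulated. Strategic joining in constant retrial queues was studied by Economou and Kanta [4], with the $N$-policy by Wang, Zhang and Huang [15], and with a single vacation by Zhang [17]. Wang, Liu and Zhao [16] combined retrials, multiple vacations and the $N$-policy. They assessed the role of information by comparing the best thresholds with the best joining probability.

The present paper asks how far the unobservable optimum of [16] can be improved. A planner who cannot see the system can still record the arrival times and use them. We call such a policy *blind*, and we optimize over all blind policies.

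For queues without an $N$-policy, the known results favour regular spacing. Hajek [9, 10] proved that regular arrivals and regular admission sequences are optimal for an exponential server, and Altman, Gaujal and Hordijk [1] developed a general theory. Lin and Ross [13] studied blocking for a fixed time after each admission in a loss system. Anselmi and Gaujal [2] quantified the value of memory in routing. The closest work is that of Hassin and Ravner [11]. They showed that such a *gate* improves on random admission in the unobservable $M/M/1$ queue, and they left aside the optimal use of the whole history.

However, under the $N$-policy neither a joining probability nor a gate has the right order. Let $\lambda,\mu,\theta,\xi$ be the arrival, service, retrial and vacation rates. We keep them fixed, assume overload, $\lambda(\lambda+\theta)>\theta\mu$, and let $N\to\infty$. We prove the following.

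* Every stable policy with independent, identically distributed times between admissions has mean sojourn time at least $N/(8(\lambda+\mu))$.
* The infimum of the mean sojourn time over all blind policies is $(c+o(1))(N^2\ln N)^{1/3}$. The constant $c$ is given by (7) below and does not depend on $\xi$. For $\theta=\infty$ it equals $\mu^{-1}(1+\mu/\lambda)^{1/3}$.
* The same quantity is the critical reward-to-cost ratio for positive social welfare. We also find the optimal welfare to first order on this scale.

Thus there is a wide range of rewards in which the best constant joining probability is zero, while a blind planner earns welfare proportional to the reward. To our knowledge these results are new even for the ordinary $M/M/1$ queue with multiple vacations and the $N$-policy. They concern a planner who can enforce admissions, and we make no claim about equilibrium.

The scale has an informal explanation. Starting the server costs order $N^2$ in waiting time. The planner can then let the queue fall and feed it at its service capacity. After $k$ admissions the queue length is uncertain by order $\sqrt k$. An unnoticed shutdown raises the queue by order $N$, so the planner needs a safety margin of order $\sqrt{k\ln N}$. The cost per customer is then of order $N^2/k+\sqrt{k\ln N}$, whose minimum has order $(N^2\ln N)^{1/3}$. Balancing a setup cost against a growing safety stock is familiar from inventory planning; see Bookbinder and Tan [3]. The main work here is to show that no blind policy avoids either cost.

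The paper is arranged as follows. Section 2 describes the model, and Section 3 treats renewal policies. Section 4 contains the lower bound, the construction and the social optimum. Section 5 evaluates the constant, and Section 6 concludes.

## 2 Model description

We use the queue of [16]. Potential customers arrive in a Poisson process of rate $\lambda$. An admitted customer who finds the server idle starts service at once. One who finds it busy or on vacation joins a first-come, first-served orbit. Service times are exponential with rate $\mu$. An idle server retrieves the head of the orbit at rate $\theta$, and an admission interrupts this search.

When the system empties, the server takes exponential vacations of rate $\xi$. It becomes idle again when it finds at least $N\ge2$ customers at the end of a vacation. The system starts empty. We allow $\theta=\infty$, with formulas read as limits; this is the ordinary $M/M/1$ queue with multiple vacations and the $N$-policy.

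A **blind policy** decides on each arrival using only the arrival times so far and an independent random seed. It may depend on all the parameters. We call the Poisson process together with the seed the *input*. Let $A(t)$ be the number of admissions up to time $t$, let $Q(t)$ be the number of customers in the system, and put $H(t)=\int_0^tQ(s)\,ds$. Each admitted customer brings a reward $R$ and costs $C$ per unit time in the system. The social welfare and, in the form given by Little's law, the mean sojourn time are

$$
U=\limsup_{t\to\infty}\frac{R\,\mathbb EA(t)-C\,\mathbb EH(t)}{t},\qquad
W=\liminf_{t\to\infty}\frac{\mathbb EH(t)}{\mathbb EA(t)}.
$$

Let $U_N^*\ge0$ be the supremum of $U$ over blind policies. Let $W_N^*$ be the infimum of $W$ over blind policies with $\mathbb EA(t)\to\infty$.

As in the analysis of the $G/M/1$ retrial queue [12], we observe the process at admissions. Let $a_i$ be the time of admission $i$, let $t_i=a_{i+1}-a_i$ be the $i$th *gap*, and let $Q_i$ be the number present just after $a_i$. Let $e_i\le t_i$ be the time from $a_i$ to the next potential arrival. The $e_i$ are independent exponential variables of rate $\lambda$.

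Admission $i$ is *active* if the server is not on vacation at $a_i$. The server is then busy just after $a_i$. Admission $i$ is *frozen* if it is inactive and $Q_i<N$.

Let $D(t)$ be the number of service completions in $[0,t]$ when the server starts busy, the orbit is infinite and nobody is admitted. Write

$$
d(t)=\mathbb ED(t),\qquad V(t)=\operatorname{Var}D(t),\qquad r=\Big(\frac1\mu+\frac1\theta\Big)^{-1}.
$$

Since the policy is blind, we can build the queue from independent copies $D_i$ of $D$ that are independent of the input. If $i$ is active, then $Q(a_i+s)=(Q_i-D_i(s))^+$ for $0\le s<t_i$. If $i$ is frozen, nobody leaves in gap $i$. Otherwise the same formula holds with $D_i$ delayed by an independent residual vacation and search time. Define

$$
\bar S_{j,k}=\sum_{j\le i<k}(1-d(t_i)),\qquad X_{j,k}=\sum_{j\le i<k}(D_i(t_i)-d(t_i)),\qquad S_{j,k}=\bar S_{j,k}-X_{j,k}.
$$

The construction gives

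$$
Q_k\ge Q_j+S_{j,k}+\sum_{j\le i<k,\ i\text{ frozen}}D_i(t_i), \tag{1}
$$

$$
Q_k=Q_j+S_{j,k}\quad\text{if } j,\dots,k\text{ are all active}. \tag{2}
$$

Throughout gap $i$ we have $Q_{i+1}-1\le Q\le Q_i$.

A *gap rule* is a randomized stopping rule that selects one epoch of a Poisson process of rate $\lambda$. The *gate of length $B$* selects the first epoch after time $B$.

## 3 The renewal case

A *renewal policy* applies the same gap rule independently after every admission. The rule may depend on $N$. The policy is *stable* if the cycle between successive admissions to an empty system has finite mean length. The joining probabilities of [16] and the gates of [11] are renewal policies.

**Theorem 3.1.** *If $N\ge2+2\lambda/\xi$, then every stable renewal policy satisfies*

$$
W\ge\frac{N}{8(\lambda+\mu)}.
$$

*Consequently it has $U\le0$ whenever $R/C\le N/(8(\lambda+\mu))$.*

**Proof.** Number the admissions of a cycle $1,2,\dots$. The increments of $S$ are independent and identically distributed. Let $\chi=\min\{k:S_{N,N+k}\le-N/2\}$. By (1), $Q_i>N/2$ for $N\le i<N+\chi$. After each of these admissions, $Q$ stays unchanged for a mean time of at least $1/(\lambda+\mu)$. Adding the first $N-1$ gaps, the mean of $\int Q\,dt$ over the cycle is at least

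$$
\frac{N(N-1)}{2\lambda}+\frac{N\,\mathbb E\chi}{2(\lambda+\mu)}.
$$

The cycle has on average at most $N+\lambda/\xi\le2N$ inactive admissions. If it has a first active admission $j$, then $Q_j$ is at most one more than their number. By (2), the active admissions end no later than the time at which $S$ has fallen by $Q_j$. Given $Q_j$, this takes at most $\lceil2Q_j/N\rceil\,\mathbb E\chi$ gaps on average. So the mean number of active admissions is at most

$$
\big(3+2(1+\lambda/\xi)/N\big)\,\mathbb E\chi\le4\,\mathbb E\chi.
$$

The renewal-reward theorem gives $W\ge\min\{(N-1)/(4\lambda),\,N/(8(\lambda+\mu))\}$, and the second term is the smaller. It also shows that $U$ equals the throughput times $R-CW$. ∎

## 4 The general unobservable case

In this section the four rates are fixed and, unless stated otherwise,

$$
\lambda(\lambda+\theta)>\theta\mu \qquad(\lambda>\mu\text{ if }\theta=\infty). \tag{3}
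$$

In the notation of [16], this says $F>1$. Put

$$
\ell=(N^2\ln N)^{1/3},\qquad n=\frac{N^2}{\ell},\qquad \kappa=\frac12\Big(\frac1\lambda+\frac1\mu+\frac1\theta\Big).
$$

Then $\ell^2=n\ln N$ and $n=N^{4/3-o(1)}$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$.

### 4.1 Preliminaries

**Lemma 4.1.** *We have $rt\le d(t)\le\mu t$. Each of $d$ and $V$ is continuous and equals an affine function plus $o(1)$ as $t\to\infty$. There are positive constants $c_1,c_2,c_3,z_0$ such that $c_1t\le V(t)\le c_2t$ and*

$$
\Big|\ln\mathbb Ee^{z(D(t)-d(t))}-\tfrac12z^2V(t)\Big|\le c_3|z|^3(1+t),\qquad |z|\le z_0,\ t\ge0. \tag{4}
$$

**Proof.** If $\theta=\infty$, then $D$ is a Poisson process and the claims are immediate. Otherwise

$$
d'(t)=\mu\,\frac{\theta+\mu e^{-(\mu+\theta)t}}{\mu+\theta}\in[r,\mu].
$$

Diagonalizing the matrix $\begin{pmatrix}-\mu&\mu e^z\\ \theta&-\theta\end{pmatrix}$ gives

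$$
\mathbb Ee^{zD(t)}=\alpha(z)e^{\gamma_1(z)t}+(1-\alpha(z))e^{\gamma_2(z)t}.
$$

The three functions are analytic near $0$, with $\alpha(0)=1$, $\gamma_1(0)=0$ and $\gamma_2(0)=-(\mu+\theta)$. Hence, on a fixed complex disc, $\ln\mathbb Ee^{zD(t)}$ is analytic and equals $\gamma_1(z)t+\ln\alpha(z)+O(e^{-\mu t/2})$. Cauchy's estimates give (4) and the affine asymptotics.

Finally, $V(t)/t$ is positive and continuous. It tends to $\mu$ as $t\to0$, and to $\gamma_1''(0)=r(\mu^2+\theta^2)/(\mu+\theta)^2>0$ as $t\to\infty$. ∎

The next lemma is a standard moderate deviation estimate, proved by Cramér's change of measure.

**Lemma 4.2.** *Let $t_0,\dots,t_{k-1}$ be deterministic with $k+\sum t_i=O(n)$. Put $\sigma^2=\sum V(t_i)$ and $X^*=\max_{j\le k}|X_{0,j}|$. The following hold uniformly in the $t_i$ and in $y,Y$ from compact subsets of $(0,\infty)$.*

*(a) $\mathbb EX^*=o(\ell)$, and the event $X^*>N^{3/4}$ is negligible.*

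*(b) If $\sigma^2\le Yn$, then $\mathbb P(X^*\ge y\ell)\le N^{-y^2/(2Y)+o(1)}$.*

*(c) If $\sigma^2\ge Yn$, then $\mathbb P(X_{0,k}\ge y\ell)\ge N^{-y^2/(2Y)-o(1)}$.*

**Proof.** Doob's inequality gives $\mathbb EX^*\le2\sigma=O(\sqrt n)=o(\ell)$. Since $\ell^3/n^2\to0$, (4) gives, for bounded $w$,

$$
\ln\mathbb E\exp(w\ell X_{0,k}/n)=\frac{w^2\sigma^2}{2n}\ln N+o(1). \tag{5}
$$

The exponential maximal inequality with $w=\pm1$ completes (a), and with $w=\pm y/Y$ it gives (b).

For (c), fix $\varepsilon>0$ and tilt the measure with $w=(y+\varepsilon)n/\sigma^2$. By (5) and Chernoff's bound, $X_{0,k}\in[y\ell,(y+2\varepsilon)\ell]$ with tilted probability $1-o(1)$. Undoing the tilt gives

$$
\mathbb P(X_{0,k}\ge y\ell)\ge N^{-w(y+3\varepsilon)/2-o(1)}.
$$

Now use $w\le(y+\varepsilon)/Y$ and let $\varepsilon\to0$. ∎

We now define the constant. A gap rule $G$ is *bounded* if, for some $B$, it stops no later than the gate of length $B$. Write $t$ for the selected epoch, and call $\mathbb E_G[1-d(t)]$ the *drift* of $G$. The gate of length $0$ has drift $1-d_0$, where

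$$
d_0=\int_0^\infty\lambda e^{-\lambda t}d(t)\,dt=\frac{\mu(\lambda+\theta)}{\lambda(\lambda+\mu+\theta)}.
$$

This drift is positive exactly when (3) holds. The gate of length $2/r$ has drift at most $-1$. Mixtures of bounded rules are bounded, so the set $\mathcal B$ of bounded rules with drift zero is nonempty.

For $G\in\mathcal B$, put $\tau_G=\mathbb E_Gt$ and $v_G=\mathbb E_GV(t)$. For $\rho,s,u\ge0$, define

$$
\phi_\rho(s)=\sup_{G\in\mathcal B}\frac{(\rho-s\tau_G)^+}{v_G},\qquad
\Psi(\rho,u)=3\int_0^\infty y\,\phi_\rho(u+y)\,dy. \tag{6}
$$

By Lemma 4.1, $1/\mu\le\tau_G\le1/r$ and $c_1\le v_G/\tau_G\le c_2$. So $\phi_\rho(s)$ is Lipschitz in $(\rho,s)$, vanishes for $s\ge\mu\rho$, and is strictly decreasing in $s$ while positive. Therefore $\Psi$ is continuous, and it decreases strictly in $u$ until it reaches zero. Also $\Psi(\rho,0)=\rho^3\Psi(1,0)$, with $\Psi(1,0)>0$. Set

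$$
c=\left(\frac{\kappa}{\Psi(1,0)}\right)^{1/3}. \tag{7}
$$

For $\rho>c$, let $u(\rho)>0$ be the unique solution of $\Psi(\rho,u)=\kappa$. For $\rho\le c$, put $u(\rho)=0$.

### 4.2 Lower bound

**Theorem 4.3.** *Assume (3), and let $\rho,u\ge0$ satisfy $\Psi(\rho,u)<\kappa$. There are constants $N_0$ and $K_0$ such that, for every $N\ge N_0$, every blind policy and every $t\ge0$,*

$$
\mathbb EH(t)+u\ell t\ \ge\ \rho\ell\,\mathbb EA(t)-K_0N^2.
$$

**Proof.** We may assume that everyone is admitted after time $t$, so that all gaps are finite. Choose $\rho_1>\rho$ and $0<b<b'<\sqrt{2/3}$ so that $\phi=\phi_{\rho_1}$ satisfies

$$
\int_0^\infty\phi(u+b\sqrt Y)\,dY=\frac{2}{3b^2}\Psi(\rho_1,u)<\kappa. \tag{8}
$$

Next choose $K$ with $(\rho_1-\rho)K>3\kappa$. Finally, take a large integer $J$ and put

$$
\varepsilon=K/J\le\tfrac12,\qquad h=\lfloor\varepsilon n\rfloor,\qquad m=Jh,\qquad L=N^{3/4}.
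$$

The required size of $J$ is determined in Step 5 and does not depend on $N$. All estimates below are uniform over policies.

Divide the gaps into *blocks* of $m$, and each block into $J$ *cells* of $h$. A *window* is a string of $N-1$ consecutive gaps in a block. For a cell $I$, let $T_I$, $V_I$, $\bar S_I$ and $S_I$ be the sums over $I$ of $t_i$, $V(t_i)$, $1-d(t_i)$ and $1-D_i(t_i)$. Call $I$ *level* if $|\bar S_I|\le N^{5/4}$. Since $N^{5/4}=o(h)$, for large $N$ a level cell satisfies

$$
\frac{h}{2\mu}\le T_I\le\frac{2h}r,\qquad \frac{c_1h}{2\mu}\le V_I\le\frac{2c_2h}r. \tag{9}
$$

*Step 1: regular inputs.* Call a block *regular* if it satisfies the following two conditions, which involve only the input.

* **(R1)** In every window $t_j,\dots,t_{j+N-2}$, at least $N/4$ gaps exceed $1/\lambda$, and $\sum_{k=1}^{N-1}(k-L)^+t_{j+k-1}\ge(1-\varepsilon)N^2/(2\lambda)$.
* **(R2)** Every level cell $I$ satisfies $sT_I+\phi(s)V_I\ge(\rho_1-\varepsilon)h$ for all $s\ge0$.

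We claim that, given the input up to its start, a block is regular with probability $1-o(1)$. For (R1), use $t_i\ge e_i$, Chernoff's bound and a union bound.

For (R2), first fix $s$ and put $f_0(x)=sx+\phi(s)V(x)-\rho_1$. By (6), $\mathbb E_Gf_0\ge0$ for $G\in\mathcal B$. Let $G_+$ and $G_-$ be bounded rules with drifts $x_+>0>x_-$. One of their mixtures lies in $\mathcal B$, so

$$
-\mathbb E_{G_+}f_0/x_+\le\mathbb E_{G_-}f_0/|x_-|.
$$

Choose $\gamma$ between the supremum of the left side and the infimum of the right side. Then $f=f_0+\gamma(1-d)$ satisfies $\mathbb E_Gf\ge0$ for every bounded rule $G$.

By Lemma 4.1, $f$ is affine plus $o(1)$ at infinity, and long gates show that its slope is nonnegative. So for each $\varepsilon'>0$ there is a $B$ such that $f(x')\ge f(x)-\varepsilon'$ whenever $x'\ge x\ge B$.

Let $\tilde t_i$ be the smaller of $t_i$ and the time from $a_i$ to the first potential arrival after $a_i+B$. Then $f(t_i)\ge f(\tilde t_i)-\varepsilon'$. Given the past input, $\tilde t_i$ is produced by a bounded rule. Hence $f(\tilde t_i)$ has nonnegative conditional mean and bounded conditional second moment. Chebyshev's inequality for martingales gives

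$$
\sum_{i\in I}f(t_i)\ge-2\varepsilon'h
$$

in all $J$ cells, with probability $1-o(1)$. In a level cell the term $\gamma\bar S_I$ is $o(h)$, so $sT_I+\phi(s)V_I\ge(\rho_1-3\varepsilon')h$.

Take $\varepsilon'=\varepsilon/6$ and apply this to a sufficiently fine finite grid of $[0,\mu\rho_1]$. By (9) and the Lipschitz property of $\phi$, (R2) follows on this interval. It extends to larger $s$ because $\phi$ vanishes from $\mu\rho_1$ on. This proves the claim.

In Steps 2–5 we condition on the whole input and consider a regular block, with admissions numbered $0,\dots,m$. We also condition on an arbitrary state at $a_0$. Put $Z=\int_{a_0}^{a_m}(Q+u\ell)\,dt$. We shall prove that

$$
\mathbb EZ\ge(\rho_1K-3\kappa-o(1))N^2. \tag{10}
$$

For this purpose we may assume that

$$
\mathbb EZ\le\rho_1KN^2. \tag{11}
$$

*Step 2: the effect of a shutdown.* Let $\nu$ be the number of times the system empties in the block. Outside a negligible event, the following hold for some constant $\delta>0$.

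* **(S1)** The sum of $D_i(t_i)$ over every window is at least $\delta N$.
* **(S2)** The inactive admissions form at most $\nu+1$ strings, each of length at most $2N$. Each string begins at admission $0$ or just after an emptying.
* **(S3)** Between two successive emptyings, $\int(Q-L)^+dt\ge(1-\varepsilon)\kappa N^2$.

A gap longer than $1/\lambda$ has $D_i(t_i)\ge1$ with probability at least $1-e^{-\mu/\lambda}$. So (S1) follows from (R1) and Chernoff's bound. For (S2), a string has at most $N-1$ frozen admissions. Once $Q\ge N$, the vacation outlasts a given window with probability at most $e^{-\xi N/(4\lambda)}$.

For (S3), the $N-1$ frozen gaps after an emptying contribute at least $(1-\varepsilon)N^2/(2\lambda)$, by (R1). The first $N$ customers must then be retrieved and served. While the server searches for or serves the $k$th of them, $Q\ge N-k+1$.

Add together the interrupted searches for each orbit customer. By memorylessness, these total search times form an independent exponential sequence of rate $\theta$. The service times of successive orbit customers form one of rate $\mu$. Apply Chernoff's bound to the weighted sums, with a union bound over the at most $m$ starting positions after the first emptying. The searches and services then contribute at least $(1-\varepsilon)N^2/(2r)$, which proves (S3).

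*Step 3: active cells are level.* Let $j$ be the first admission of a cell. By (R1), the block lasts at least $N/(4\lambda)$ beyond $a_j$, and departures occur at rate at most $\mu$. So on the event $Q_j\ge N^{1.1}$, the conditional mean of $Z$ is at least of order $N^{2.1}$. By (11), this event has probability $o(1)$.

Discard the last cell of the block. Call a remaining cell *active* if all its admissions, including both endpoints, are active. By (2), with probability $1-o(1)$ every active cell has $|S_I|\le N^{1.1}$. On the other hand,

$$
\operatorname{Var}S_I=V_I\le(c_2/r)(h+|\bar S_I|).
$$

If $I$ is not level, Chebyshev's inequality therefore gives $\mathbb P(|S_I|\le N^{1.1})=o(1)$. Hence, with probability $1-o(1)$, every active cell is level.

*Step 4: a safety margin is necessary.* Let $I_p,\dots,I_{q+1}$ be consecutive level cells with $p<q$. Let $j$ be the first admission of $I_p$, and put

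$$
Y=(V_{I_p}+\dots+V_{I_{q-1}})/n.
$$

By (9), $Y$ lies in a fixed compact subset of $(0,\infty)$. Let $\mathcal D_{p,q}$ be the event that

1. admission $j$ is active;
2. $Q_j+\bar S_{j,i}\ge-\ell$ for every admission $i$ of $I_{q+1}$;
3. $Q_j+\bar S_{j,k}\le b'\ell\sqrt Y$ for some admission $k$ of $I_q$.

Endpoints of cells are again included. Since the input is fixed, this event is determined by the state at $a_j$. Condition on such a state, and fix $k$ as in condition 3. By Lemma 4.2(c),

$$
\mathbb P(X_{j,k}\ge b'\ell\sqrt Y)\ge N^{-b'^2/2-o(1)}.
$$

On this event $Q_j+S_{j,k}\le0$, so by (2) the system empties before $a_k$. The first $N-1$ admissions after that emptying are frozen.

We now use (1), Lemma 4.2(a) and (S1) for the gaps after $a_j$. Their exceptional events are independent of the state at $a_j$, so they remain negligible. Outside them, every admission $i\ge k+N$ of $I_{q+1}$ satisfies

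$$
Q_i\ge-\ell-N^{3/4}+\delta N\ge\tfrac12\delta N+1.
$$

By (R1), the last $h-N$ gaps of $I_{q+1}$ have total length at least a constant times $n$. Therefore

$$
\mathbb EZ\ge\mathbb P(\mathcal D_{p,q})\,N^{7/3-b'^2/2-o(1)}.
$$

Since $b'^2/2<1/3$, (11) gives $\mathbb P(\mathcal D_{p,q})=o(1)$. There are at most $J^2$ such events, so with probability $1-o(1)$ none occurs.

A *run* is a maximal string of active cells. For a cell $I_q$ in a run, let $nY_q$ be the sum of $V_I$ over the earlier cells of that run. By Lemma 4.2(a), with probability $1-o(1)$ all partial sums $X$ within strings of level cells are $o(\ell)$.

Suppose a run starts with $I_p$ and contains $I_{q+1}$, where $q>p$. By Step 3 and (2), $Q_j+\bar S_{j,i}=Q_i+o(\ell)$ throughout the run. Conditions 1 and 2 therefore hold, and condition 3 must fail. Thus, with probability $1-o(1)$,

$$
Q\ge b\ell\sqrt{Y_q}\quad\text{throughout each cell }I_q\text{ of a run, except its last cell}. \tag{12}
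$$

For the first cell of a run, (12) is trivial.

*Step 5: the cost of a block.* We work on the event, of probability $1-o(1)$, on which the conclusions of Steps 2–4 hold. Split $Q=\min(Q,L)+(Q-L)^+$. For a cell covered by (12) we have $b\ell\sqrt{Y_q}\le L$. So (R2) with $s=u+b\sqrt{Y_q}$ gives

$$
\int_{I_q}(\min(Q,L)+u\ell)\,dt\ge(\rho_1-\varepsilon)h\ell-N^2\phi(u+b\sqrt{Y_q})\,(Y_{q+1}-Y_q).
$$

Over one run, the last terms form $N^2$ times a left Riemann sum for the integral in (8). The integrand is nonincreasing and the mesh is at most $2c_2\varepsilon/r$. For small $\varepsilon$, these terms therefore total at most $\kappa N^2$ per run.

Suppose that $Z\le\rho_1KN^2$. Then (S3) gives $\nu\le\nu_0:=1+2\rho_1K/\kappa$, a bound independent of $\varepsilon$. Successive runs are separated by an emptying, so there are at most $\nu+1$ runs. Each string in (S2) meets at most two cells. Hence (12) covers at least $J-1-3(\nu+1)$ cells. Adding (S3), we obtain

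$$
\begin{aligned}
Z&\ge(\rho_1-\varepsilon)h\ell\,(J-3\nu_0-4)-(\nu+1)\kappa N^2+(\nu-1)(1-\varepsilon)\kappa N^2\\
&\ge(\rho_1K-2\kappa-O(\varepsilon)-o(1))N^2.
\end{aligned}
$$

The constant in $O(\varepsilon)$ depends only on $\rho_1$, $K$ and $\kappa$. For $J$ large enough, we get $Z\ge(\rho_1K-3\kappa)N^2$. This also holds when $Z>\rho_1KN^2$. Since $Z\ge0$, (10) follows.

*Step 6: summing over blocks.* At least $A(t)/m$ blocks start by time $t$, and all but at most one of them end by then. Whether a block starts by time $t$ is determined by the input up to its start. By Step 1, the mean number of regular blocks completed by time $t$ is thus at least $(1-o(1))\mathbb EA(t)/m-1$.

Conditionally on the input, each of these blocks satisfies (10). Since $m\ell\le KN^2$ and $\rho_1K-3\kappa>\rho K$, the theorem follows with $K_0=\rho_1K$. ∎

### 4.3 A matching periodic policy

**Theorem 4.4.** *Assume (3), and let $\rho,u\ge0$ satisfy $\Psi(\rho,u)>\kappa$. For all large $N$, there is a periodic blind policy with*

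$$
\liminf_{t\to\infty}\frac{\rho\ell\,\mathbb EA(t)-\mathbb EH(t)}{t}>u\ell.
$$

**Proof.** We have $\Psi(\rho,u)=\int_0^\infty\phi_\rho(u+\sqrt{2Y/3})\,dY$. Approximate this integral by a Riemann sum with a small mesh $\Delta$, and put $y_j=\sqrt{2(j+1)\Delta/3}$. We obtain an integer $J$, rules $G_1,\dots,G_J\in\mathcal B$ with parameters $\tau_j,v_j$, and then a small $\eta>0$, such that

$$
\Delta\sum_{j=1}^J\frac{\rho-(1+\eta)(u+y_{j+1})\tau_j}{v_j}>\kappa+\eta,\qquad
\frac{(1-\eta)^2}{1+\eta}\cdot\frac{J+1}{J}>1. \tag{13}
$$

None of these choices depends on $N$. Put

$$
m_j=\lfloor\Delta n/v_j\rfloor,\qquad M=\sum_jm_j,\qquad T_0=(1+\eta)\sum_jm_j\tau_j+N^{5/4}.
$$

Divide $M$ gaps into $J$ consecutive *stages*, with $m_j$ gaps in stage $j$. Let the target $g_k$, $0\le k\le M$, rise linearly from $y_j\ell$ to $y_{j+1}\ell$ during stage $j$.

The policy repeats the following round every $T_0$ time units. An unfinished round is cut off.

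1. **Fill.** Admit the first $N$ arrivals.
2. **Descend.** Apply the gate of length $(N-y_1\ell)/r$. Give the resulting admission the number $0$.
3. **Track.** After admission $k<M$, compute $q_k=y_1\ell+\bar S_{0,k}$. If gap $k$ is in stage $j$, use $G_j$ with probability $1-\varepsilon$. Otherwise use the gate of length $0$ if $q_k<g_k$, and the gate of length $2/r$ if $q_k\ge g_k$.
4. **Clear.** After admission $M$, admit nobody until the round ends.

Here $\varepsilon>0$ is fixed so small that, in stage $j$, the conditional means of $t_i$ and $V(t_i)$ are at most $(1+\eta/2)\tau_j$ and $(1+\eta/2)v_j$. The policy is blind because $q_k$ depends only on the gaps.

*Step 1: typical rounds.* The target increases by $o(1)$ per gap. So $q_k-g_k$ has a drift towards zero that is bounded away from zero, and its increments have uniformly bounded exponential moments. As in Hajek's drift argument [8], Taylor's formula gives constants $z>0$ and $\alpha<1$ with

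$$
\mathbb E\big[e^{\pm z(q_{k+1}-g_{k+1})}\mid\text{past input}\big]\le\alpha\,e^{\pm z(q_k-g_k)}+O(1).
$$

Since $q_0=g_0$, these exponential moments stay bounded.

Combine this with Chernoff's bound and Lemma 4.2(a). Outside a negligible event, whatever the initial state, the round is *typical* in the following sense.

* The fill lasts at most $2N/\lambda$. Its gaps, weighted by $1,\dots,N-1$, total at most $(1/(2\lambda)+\eta)N^2$.
* In phases 2 and 4, the residual vacation and the first search take at most $N^{0.6}$. The corresponding copy of $D$ satisfies $|D(s)-rs|\le N^{0.6}$ for $s\le6N/r$. The wait after the gate in phase 2 is at most $N^{0.6}$.
* Stage $j$ lasts at most $(1+\eta)m_j\tau_j$, and its sum of $V(t_i)$ is at most $(1+\eta)\Delta n$.
* For all $k\le M$, we have $|q_k-g_k|\le N^{1/2}$ and $|X_{0,k}|\le N^{3/4}$.
* In phase 3, no $N$ consecutive gaps are all shorter than their residual vacation variables.

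A typical round is not cut off, and its last phase lasts at least $N^{5/4}/2$.

*Step 2: an arbitrary start.* Suppose a typical round starts with $x$ customers and ends with $x'$. We have $Q_0\le x+N+1$. By the last property above, every inactive admission $k\le M$ has $Q_k\le x+2N$. Along a string of active admissions, (2) applies, and $|S_{j,k}|\le3N^{3/4}$. Hence $Q\le x+3N$ throughout the round.

If admission $M$ is frozen, then $x'<N$. Otherwise phase 4 completes $5N$ services or empties the system, in time $O(N)$. Thus a typical round satisfies

$$
x'\le\max(N-1,\,x-2N),\qquad x'=0\ \text{ if }x<N\text{ and }M\text{ is not frozen}. \tag{14}
$$

Admission $M$ can be frozen only if $Q_k=1$ for some $k>M-N$. For these $k$, (1) gives

$$
Q_k\ge(y_{J+1}-y_1-o(1))\ell-X_{0,k}.
$$

By Lemma 4.2(a), $M$ is frozen with probability $o(1)$. So, for large $N$, a round starting with $x<N$ ends empty with probability at least $1/2$.

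Every round admits at most $M+N+1\le N^2$ customers. The mean of $\int Q\,dt$ over a round is therefore at most $(x+4N)T_0$.

*Step 3: an empty start.* Suppose $x=0$ and the round is typical. Then admission $0$ is active and $Q_0=y_1\ell+O(N^{0.6})$. The first two phases contribute at most $(\kappa+\eta+o(1))N^2$ to $\int Q\,dt$.

Say that an *accident* occurs if $X_{0,k}\ge(1-\eta)y_j\ell$ for some $j$ and some admission $k$ of stage $j$. Condition on an input with the properties listed in Step 1. By Lemma 4.2(b) and (13), there is a constant $\beta>0$ such that an accident has probability at most

$$
\sum_{j=1}^JN^{-\frac{(1-\eta)^2}{1+\eta}\cdot\frac{j+1}{3j}+o(1)}\le N^{-1/3-\beta}.
$$

Without an accident, $Q_0+S_{0,k}=g_k-X_{0,k}+O(N^{0.6})\ge2$ for all $k\le M$. By induction, all these admissions are active and $Q_k$ equals this expression. The round then ends empty, and phase 4 contributes $O(N^{7/4})$.

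Typical rounds with an accident contribute at most $3NT_0N^{-1/3-\beta}=o(N^2)$ to the mean. Atypical rounds contribute $o(1)$. Using $\mathbb EX^*=o(\ell)$ in phase 3, we find that the mean of $\int Q\,dt$ over a round that starts empty is at most

$$
\Big(\kappa+\eta+(1+\eta)\Delta\sum_{j=1}^J\frac{y_{j+1}\tau_j}{v_j}+o(1)\Big)N^2. \tag{15}
$$

*Step 4: rounds rarely start nonempty.* Let $x_i$ be the number present at the start of round $i$. Put $\tilde x_i=(x_i-N+1)^+$ and $f_i=\exp(\tilde x_i/N^2)-1$. By (14), a typical round gives $f_{i+1}\le e^{-1/N}f_i$. Any round gives $f_{i+1}\le3f_i+3$. Hence, for large $N$,

$$
\mathbb Ef_{i+1}\le(e^{-1/N}+3N^{-10})\,\mathbb Ef_i+3N^{-10}.
$$

The system starts empty, so $\mathbb Ef_i=O(N^{-9})$ uniformly in $i$. It follows that

$$
\mathbb P(x_i\ge N)\le\mathbb E\tilde x_i\le N^2\,\mathbb Ef_i=O(N^{-7}).
$$

By Steps 2 and 3, the probabilities $p_i=\mathbb P(x_i>0)$ satisfy $p_{i+1}\le p_i/2+O(N^{-1/3-\beta})$. So $p_i=O(N^{-1/3-\beta})$ uniformly in $i$. Nonempty starts add at most

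$$
(5Np_i+\mathbb E\tilde x_i)T_0=o(N^2)
$$

to the mean cost. Thus (15) bounds the mean of $\int Q\,dt$ in every round.

Each round admits $(1+o(1))\Delta n\sum_j1/v_j$ customers on average. Also

$$
\ell T_0=\Big((1+\eta)\Delta\sum_j\tau_j/v_j+o(1)\Big)N^2.
$$

By (13) and (15), the increase of $\rho\ell\,\mathbb EA-\mathbb EH$ in each round exceeds $u\ell T_0$ by at least a fixed positive multiple of $N^2$. ∎

### 4.4 Social optimization

The two preceding theorems give the main result.

**Theorem 4.5.** *Fix $\lambda,\mu,\xi>0$ and $\theta\in(0,\infty]$ satisfying (3), and let $N\to\infty$. Put $\ell=(N^2\ln N)^{1/3}$, and let $c$ and $u(\rho)$ be as in Section 4.1.*

*(i) The optimal mean sojourn time over blind policies satisfies $W_N^*/\ell\to c$.*

*(ii) If $R/(C\ell)\to\rho\in[0,\infty)$, then $U_N^*/(C\ell)\to u(\rho)$. If $\rho<c$, then $U_N^*=0$ for all large $N$.*

*(iii) For each $\rho>c$ there is a constant $\gamma>0$ with the following property. If $N$ is large and*

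$$
\rho\ell\le\frac RC\le\frac{N}{8(\lambda+\mu)},
$$

*then every stable renewal policy has $U\le0$, whereas $U_N^*\ge\gamma R$.*

**Proof.** (i) Take $u=0$. For large $N$, Theorem 4.3 gives $W_N^*\ge\rho\ell$ if $\rho<c$, and Theorem 4.4 gives $W_N^*\le\rho\ell$ if $\rho>c$.

(ii) Suppose that $u>u(\rho)$, or that $u=0$ and $\rho<c$. By continuity, $\Psi(\rho',u)<\kappa$ for some $\rho'>\rho$. Theorem 4.3 then gives $U_N^*\le Cu\ell$ for large $N$. If instead $0\le u<u(\rho)$, then $\Psi(\rho',u)>\kappa$ for some $\rho'<\rho$, and Theorem 4.4 gives $U_N^*\ge Cu\ell$. Together with $U_N^*\ge0$, this proves (ii).

(iii) The first claim is Theorem 3.1. For the second, note that

$$
R\,\mathbb EA-C\,\mathbb EH\ge\frac{R}{\rho\ell}\,(\rho\ell\,\mathbb EA-\mathbb EH).
$$

Theorem 4.4 with $u=u(\rho)/2$ gives the claim with $\gamma=u(\rho)/(2\rho)$. ∎

**Remark 4.1.** The improvement disappears if the inequality (3) is strictly reversed, that is, if $d_0>1$. Use blocks of $KN$ gaps, where $K$ is an integer with $(K-3)(d_0-1)\ge4$. Since $t_i\ge e_i$, with probability $1-o(1)$ the input satisfies (R1) and $\bar S_{2N,(K-1)N}\le-3N$. For such an input, Chebyshev's inequality gives $S_{2N,(K-1)N}\le-2N$ with probability $1-o(1)$.

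Then either the system empties during the first $(K-1)N$ gaps and is refilled, or (S2) and (2) give $Q_{2N}\ge2N$. By (R1), the mean cost of the block is at least of order $N^2$ in both cases. Step 6 of the proof of Theorem 4.3 now shows that $W_N^*$ is at least of order $N$.

## 5 Numerical results

For finite $\theta$, formula (6) gives

$$
2\kappa\Big(\inf_{G\in\mathcal B}\tau_G\Big)^2\inf_{G\in\mathcal B}v_G\ \le\ c^3\ \le\ 2\kappa\inf_{G\in\mathcal B}\tau_G^2v_G.
$$

For $\theta=\infty$ we have $d(t)=V(t)=\mu t$, so every $G\in\mathcal B$ has $\tau_G=1/\mu$ and $v_G=1$. Then $\Psi(\rho,u)=((\mu\rho-u)^+)^3/(2\mu)$. Hence, for $\lambda>\mu$,

$$
W_N^*\sim\frac1\mu\Big[\Big(1+\frac\mu\lambda\Big)N^2\ln N\Big]^{1/3},\qquad
u(\rho)=\Big(\mu\rho-\Big(1+\frac\mu\lambda\Big)^{1/3}\Big)^+.
$$

In the same model, consider a constant joining probability with admission rate $\bar\lambda<\mu$. By the decomposition of Fuhrmann and Cooper [6], the mean number present is $\bar\lambda/(\mu-\bar\lambda)$ plus the mean number present during vacations. The latter is at least $(N-1)/2$, so $W>(N-1)/(2\mu)$.

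The table compares the two expressions for $\lambda=2$, $\mu=1$ and $\theta=\infty$.

| $N$ | Lower bound for a constant probability | Leading term $c\ell$ |
|---|---|---|
| $10^2$ | 49.5 | 41.0 |
| $10^3$ | 499.5 | 218 |
| $10^4$ | 4 999.5 | 1 110 |
| $10^6$ | 499 999.5 | 27 500 |

The last column evaluates the asymptotic formula to three significant digits. It is not a simulation or a guarantee at finite $N$. The ratio of the two columns grows like $(N/\ln N)^{1/3}$.

## 6 Conclusions and further research

We studied all admission policies that use arrival times alone in the retrial queue of [16]. For fixed rates in overload and $N\to\infty$, stable renewal policies have mean sojourn time at least of order $N$. The optimum over blind policies is $(c+o(1))(N^2\ln N)^{1/3}$. Periodic policies approach it by starting the server, holding the queue just above a growing safety margin, and then deliberately letting the system empty.

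We have not treated the boundary case $\lambda(\lambda+\theta)=\theta\mu$ or obtained a rate of convergence. For finite $\theta$, we do not know which gap rules are optimal in (6). The construction also uses exact knowledge of the rates, and it would be useful to know how much error in them it can tolerate.
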